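# Average-Case Decoding Complexity in Word-Replacement Translation Models

Claude

*Autonomous unpublished manuscript*

Decoding in IBM Model 1 with a bigram source is NP-complete, but the sentences used to prove this are chosen by an adversary. We ask whether sentences generated by the model itself can also be hard. We show that polynomial-size tables with hard typical sentences exist if and only if there are one-way functions computable in logarithmic space. (Tables, functions, and decoders are all non-uniform.) If such functions exist, then for any constant $0<\eta<1$ there are tables on which efficient decoders almost never come within a factor $2^{m^{1-\eta}}$ of the true source sentence's score, where $m$ is the observed length. This holds even if the source words are independent choices from fixed lists, and even if, instead, each observed word has at most two translations. The hard tables are specially constructed, and we make no claim about tables estimated from real text.

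## 1. Introduction

In the source-channel view of translation (Brown et al., 1993), a source model generates an English sentence and a channel model turns it into French. A decoder sees the French and searches for likely English. Knight (1999) proved that this search is NP-complete for the simplest channel, Model 1. He identified two causes, word order and word choice, and cautioned that his analysis concerns only the worst case.

A statistical model supplies its own meaning of "typical," since it assigns a probability to every input. Worst-case hardness leaves open the possibility that, whatever the tables, the hard sentences almost never occur. It also leaves open the possibility that a decoder can find a translation as likely as the true one, even when it cannot find the best.

This paper determines exactly which assumption rules out these possibilities. Against polynomial-size circuits, some family of Model 1 tables is hard on its own sentences if and only if non-uniform log-space one-way functions exist. The difficulty in proving this is that a bigram source remembers only one word, and Model 1 only adds up word frequencies. We must make this weak machine generate solved instances of a hard problem, starting from an arbitrary log-space one-way function. We do so once through word choice and once through word order. Both constructions use artificial tables, with French sentences polynomially longer than their English sources.

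## 2. One-Way Functions

All objects come in families indexed by $n$. We use these conventions:

- An *efficient* algorithm is a family of randomized circuits of size polynomial in $n$.
- A *log-space* function has inputs and outputs of polynomial length, and is computed in $O(\log n)$ space with polynomial advice.
- A probability is *negligible* if it is eventually below every inverse polynomial.
- A function $g$ is *one-way* if every efficient algorithm, given $g(X)$ for uniform $X$, finds a preimage with negligible probability.
- Distance between distributions is total variation distance.

We rely on two published results.

**Fact 1** (Applebaum et al., 2006). For every log-space function $g_0(x)$ there is a polynomial-size function $g(x,r)$ in which each output bit depends on at most four input bits, with the following properties. From $g(x,r)$ one can efficiently compute $g_0(x)$. From $g_0(x)$ one can efficiently sample the distribution of $g(x,r)$ for uniform $r$. If $g_0$ is one-way, so is $g$.

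**Fact 2** (Yao, 1982; Canetti et al., 2005). Consider a search problem whose instances can be sampled efficiently and whose solutions can be checked efficiently. Let $p$ be a polynomial, and suppose every efficient algorithm fails with probability at least $1/p(n)$ for all large $n$. Then every efficient algorithm has negligible probability of solving all of $np(n)$ independent instances.

We pass from one function to another with a variant of randomized encoding. Let $F$ and $g$ have uniformly distributed inputs $U$ and $X$. We say that $F$ *encodes $g$ with error $\delta$* if there are efficient maps Ext and Dec and an efficient randomized map Sim such that:

- **(E1)** For every $U$, $\mathrm{Dec}(F(U))$ is either $g(\mathrm{Ext}(U))$ or "fail."
- **(E2)** For every $y$, $\mathrm{Dec}(\mathrm{Sim}(y))=y$ always.
- **(E3)** The pair $(\mathrm{Ext}(U),F(U))$ is within $\delta$ of $(X,\mathrm{Sim}(g(X)))$.

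Encodings compose, and their errors add. They also transfer hardness. To invert $g$ at $y$, run an inverter for $F$ on $\mathrm{Sim}(y)$ and apply Ext. By (E1) and (E2), every preimage of $\mathrm{Sim}(y)$ yields a preimage of $y$. By (E3), we lose at most $\delta$ in success probability.

## 3. Sums of Independent Choices

We first study a problem with no sentences in it. A *sum function* consists of:

- Lists $A_1,\dots,A_k$ of vectors in $\mathbb N^d$, written in unary. Repeated vectors are allowed, and list lengths are powers of two.
- An input, which selects one entry from each list.
- An output, which is the sum of the selected vectors.

We show that sum functions can encode the functions of Fact 1. There are two obstacles. An input bit may be used in many places, while a choice from a short list holds little randomness with which to protect it. Also, outputs may be nonlinear, while we can only add. We remove these obstacles in turn.

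### 3.1 Limiting the Use of Each Bit

**Lemma 1.** Let each output bit of $g$ depend on at most four input bits, and let $0<\delta<1$. Then $g$ is encoded with error $\delta$ by a Boolean function $F$ in which each output bit depends on at most 12 input bits and each input bit affects at most 22 output bits. The size is polynomial in the size of $g$ and in $1/\delta$.

**Proof.** We represent each input of $g$ by the majority of many hidden votes. The output of $F$ will tell which voters are in the majority, but not how they voted. Let $g$ have $a$ inputs, and let $L$ be 64 times its number of outputs. All linear algebra is over $\mathbb F_2$.

*A matrix.* Take an even number $N$ of uniform votes. Let $S$ be the set of voters in the majority, with ties going to the side of the first voter. Let $H$ be an $(N/2+L)\times N$ matrix, and let $H_0$ be its first $N/2$ rows. Call $S$ *good* if

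1. the columns of $H_0$ outside $S$ are independent, and
2. the columns of $H$ inside $S$ have rank $N/2+L$.

If $|S|\ge N/2+L+\lambda$, a random $H$ violates each condition with probability at most $2^{-\lambda}$. The probability that $S$ is smaller than this is at most $2(L+\lambda)/\sqrt N$. So we can choose $\lambda$, a polynomial $N$, and a fixed $H$ for which $S$ is good with probability at least $1-\delta/a$.

Compute $z\mapsto Hz$ by a circuit of size $O(N^2)$. Its input nodes are the *voters*. Every other node is the sum of at most two earlier nodes, and every node feeds at most two others. Its distinct output nodes are $N/2$ *check* nodes, for $H_0$, and $L$ *key* nodes.

*The function.* Make one copy of the circuit for each input of $g$. Give every node $u$ three input bits $x_u,z_u^0,z_u^1$. For a non-voter $u$ and $t\in\{0,1\}$, define the *discrepancy*

$$D_u^t=z_u^t\oplus\bigoplus_{w\text{ feeds }u}z_w^t .$$

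The function $F$ outputs:

1. $x_u\oplus x_{u'}$ for consecutive nodes $u,u'$ in a fixed ordering of each copy.
2. $D_u^{x_u}$ and $D_u^{1\oplus x_u}$ for each non-voter.
3. $z_u^{x_u}$ and $z_u^{1\oplus x_u}$ for each check node.
4. $z_u^{x_u}$ for each voter.
5. A table for each output $\gamma(X_{i_1},\dots,X_{i_4})$ of $g$. For each $h\le4$ and $c\in\{0,1\}^4$, reserve an unused key node $u(h,c)$ in copy $i_h$. Put $t_h=x_{u(h,0000)}$. The 16 table entries are
$$T_c=\gamma(t\oplus c)\oplus\bigoplus_{h=1}^4 z_{u(h,c)}^{\,t_h\oplus c_h}.$$

The bounds 12 and 22 follow by inspection.

*What is revealed.* Let Ext return $X$, where $X_i$ is the majority of the voters' $x$-bits in copy $i$. For a node $u$ in that copy, put

$$o_u=x_u\oplus X_i,\qquad z_u^+=z_u^{X_i},\qquad z_u^-=z_u^{1\oplus X_i}.$$

The outputs of type 1 determine $o$, and conversely. Complementing all $x$-bits in copy $i$ preserves $o$ and flips $X_i$. Hence $X$ is uniform and independent of $o$. The bits $z^+$ and $z^-$ are uniform and independent of both.

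Outputs 2–4 list, in an order fixed by $o$, the discrepancies and check bits of both $z^+$ and $z^-$, the bits $z^+$ on $S$, and the bits $z^-$ on the other voters. So outputs 1–4 are a function of $(o,z^+,z^-)$ and are independent of $X$.

For either sign, the node bits correspond bijectively to the voter bits together with the discrepancies. The check and key bits equal $H$ times the voter bits, plus a linear function of the discrepancies.

Now suppose every copy has a good $S$. By the first condition, the checks determine the missing voter bits of $z^+$, and hence all keys of $z^+$. By the second, the unrevealed voter bits of $z^-$ make its checks and keys jointly uniform, even given its discrepancies and revealed voter bits. So the keys of $z^-$ are uniform and independent of $X$, $z^+$, and outputs 1–4.

In a table, let $c^*_h=o_{u(h,0000)}$. The entry $T_{c^*}$ is $\gamma(X_{i_1},\dots,X_{i_4})$ plus known keys of $z^+$. Every other entry contains a key of $z^-$ that is used in no other entry, and is therefore an independent uniform bit.

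Dec fails if some $S$ is not good, and otherwise reads the entries $T_{c^*}$. Sim draws $(o,z^+,z^-)$, replacing $o$ by a fixed good value if necessary, and computes outputs 1–4. It sets the entries $T_{c^*}$ to decode to $y$ and fills the others at random. Properties (E1) and (E2) hold. The two distributions in (E3) can be coupled to agree unless some $S$ is bad, which has probability at most $\delta$. ∎

### 3.2 Replacing Gates by Counters

The next step uses additive randomized encodings, introduced by Halevi et al. (2023). Bitansky et al. (2025) showed that statistically private ones exist for all functions. Our plan, a leaky gadget followed by amplification, follows that line of work. We give a full construction because each party must use only logarithmically many random bits, or its list would be too long.

**Lemma 2.** Let $F$ be a Boolean function with the two locality bounds of Lemma 1. Then $F$ is encoded with error $\delta$ by a sum function of size polynomial in the size of $F$ and in $1/\delta$. Moreover, Dec never fails on a value of the sum function.

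**Proof.** We describe each list as a party that tosses coins and adds numbers to counters. The list has one vector for each outcome of the coins. There is a *holder* for each input bit of $F$, whose first coin is that bit, and a *dealer* for each output bit. Ext reads the holders' first coins.

Each counter receives one bit from a holder and one from a dealer. For now we allow *parity counters*, which reveal their sum only modulo 2. Each gadget below uses fresh counters and fresh coins.

*Tests.* In the test $(x;t,M)$, the holder has a bit $x$ and the dealer has bits $t,M$. An ordinary counter receives $x+t$. There are also two parity counters, numbered 0 and 1. The holder adds 0 to number $x$ and a random bit to the other. The dealer adds $M$ to number $t$ and a random bit to the other.

If $x=t$, the test is *open*: it shows $x$, $M$, and one uniform bit. Otherwise it shows the count 1 and two uniform bits.

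*Weak selectors.* Here the holder has $x$, the dealer has $\mu_0,\mu_1$, and we wish to show $\mu_x$. The holder splits $x=x'\oplus x''$ at random. The dealer picks random $t',t''$ and sets $t=t'\oplus t''$. They run the three tests

$$(x;t,\mu_t),\qquad (x';t',\mu_{1\oplus t}),\qquad (x'';t'',\mu_{1\oplus t}).$$

The pair $(x'\oplus t',\,x''\oplus t'')$ is uniform and independent of $x'$ and the inputs. This gives four equally likely cases:

| Open tests | Shown, apart from uniform bits |
|---|---|
| second only | $\mu_x$ |
| third only | $\mu_x$ |
| first only | $x,\ \mu_x$ |
| all three | $x,\ \mu_0,\ \mu_1$ |

So $\mu_x$ can always be read. The holder's bit leaks with probability $1/2$, and the dealer's other bit with probability $1/4$.

*Strong selectors.* These leak probabilities sum to less than 1, so we can suppress both by secret sharing, as in the combiners of Harnik et al. (2008). Fix a $16\lambda\times6\lambda$ matrix $G$ and a vector $w\in\mathbb F_2^{16\lambda}$, to be chosen below.

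The holder picks $\xi\in\mathbb F_2^{16\lambda}$ uniformly subject to $G^{\mathsf T}\xi=0$ and $w\cdot\xi=x$. The dealer picks $\rho\in\mathbb F_2^{6\lambda}$ uniformly and sets $\Delta=(\mu_0\oplus\mu_1)w\oplus G\rho$. The dealer also picks $\nu\in\mathbb F_2^{16\lambda}$ uniformly subject to $\bigoplus_j\nu_j=\mu_0$. For each $j$, they run a weak selector with holder's bit $\xi_j$ and dealer's bits $\nu_j,\ \nu_j\oplus\Delta_j$.

The results $\nu_j\oplus\xi_j\Delta_j$ always sum to $\mu_0\oplus\xi\cdot\Delta=\mu_x$. Subject to this they are uniform, independently of $\xi$ and $\Delta$.

Let $I$ be the set of positions where $\xi_j$ leaks, and $J$ the set where $\Delta_j$ also leaks. Call $(I,J)$ *safe* if the rows of $G$ in $J$ are independent and the rows of $(G\mid w)$ outside $I$ have rank $6\lambda+1$. In that case $\Delta_J$ and $\xi_I$ are uniform and independent, whatever the inputs.

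By Hoeffding's inequality, $|J|\le5\lambda$ and $|I|\le9\lambda$ except with probability $2\exp(-\lambda/8)$. Given these bounds, random $G,w$ violate the rank conditions with probability at most $3\cdot2^{-\lambda}$. We can therefore fix $G,w$ so that $(I,J)$ is unsafe with probability at most $5\exp(-\lambda/8)$. When this is below 1, $(G\mid w)$ has full column rank, so the holder's choice of $\xi$ is always possible.

To simulate the counters from $\mu_x$, draw the cases, uniform $\xi_I$ and $\Delta_J$, and uniform results with sum $\mu_x$. This always decodes to $\mu_x$, and its error is at most $5\exp(-\lambda/8)$.

*Gates.* For an output $\gamma(x_1,\dots,x_r)$, where we may take $1\le r\le12$, we use a masked truth table, a standard device in private computation (compare Feige et al., 1994). The dealer picks $\alpha\in\{0,1\}^r$ at random. For each $c\in\{0,1\}^r$, the dealer splits $\gamma(\alpha\oplus c)$ into random shares $\sigma_{c,1}\oplus\dots\oplus\sigma_{c,r}$.

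Let $E_h(x)$ be the string consisting of $x\oplus\alpha_h$, followed by the shares $\sigma_{c,h}$ with $c_h=x\oplus\alpha_h$. The dealer knows $E_h(0)$ and $E_h(1)$. Using one strong selector per bit, the dealer and the holder of $x_h$ show $E_h(x_h)$.

These strings reveal the uniform index $c^*=(x_1,\dots,x_r)\oplus\alpha$ and all shares of row $c^*$, which sum to $\gamma(x_1,\dots,x_r)$. They omit a share of every other row. So they determine the output bit and can be simulated exactly from it.

*Removing parity counters.* Give each parity counter its own extra party, who adds $2u$ for $u$ uniform in $\{0,\dots,Q-1\}$, with $Q$ a power of two. The integer count has the right parity. It is within distance $1/Q$ of that parity plus $2u$, which Sim can produce.

Decoding is correct for every outcome of the coins, and simulated outputs decode as intended. The error is at most $5\exp(-\lambda/8)$ per strong selector plus $1/Q$ per parity counter. So $\lambda=O(\log(|F|/\delta))$ and a polynomial $Q$ suffice. Each holder or dealer takes part in a constant number of strong selectors and tosses $O(\lambda)$ coins. All lists therefore have polynomial length. ∎

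**Corollary 1.** Polynomial-size one-way sum functions exist if and only if log-space one-way functions exist.

**Proof.** Sum functions are log-space. Conversely, Fact 1 and Lemmas 1 and 2 give a sum function that efficient algorithms invert with probability at most $1/8$ plus a negligible amount. By Fact 2, the sum function made of $2n$ copies on disjoint coordinates is one-way. ∎

## 4. Machine Translation

A *table family* specifies, for each $n$:

- English and French vocabularies of polynomial size.
- A bigram source table $b$, including a boundary word, that generates nonempty sentences of polynomial expected length.
- A translation table $s$.
- A length table $\epsilon(m|l)$, listed for $l,m$ up to a polynomial bound. Longer English sentences reuse the last row.

Entries are rationals with polynomially many bits, and every row is a probability distribution. For an English sentence $e$ of length $l$, put

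$$q_e(w)=\frac1l\sum_{i=1}^l s(w|e_i).$$

Model 1 draws $m$ from $\epsilon(\cdot|l)$ and then draws $m$ French words independently from $q_e$. The *score* of $e$ is

$$P(e,f)=P(e)\,\epsilon(m|l)\prod_{j=1}^m q_e(f_j).$$

We give the decoder an easier task than finding the best score.

**M1-MATCH**

A pair $(e,f)$ is drawn from the model. Given $f$ and the tables, return any string $e'$ with $P(e',f)\ge P(e,f)$.

A solution always exists, and a failure is a search error. The model cannot be at fault, since it generated the data. For a stronger notion of failure, call a family *$\eta$-hard* if every efficient decoder has negligible probability of returning $e'$ with

$$P(e',f)\ge 2^{-m^{1-\eta}}P(e,f).\tag{1}$$

**Theorem.** Fix $0<\eta<1$. With the non-uniform conventions of Section 2, the following are equivalent.

- **(a)** Log-space one-way functions exist.
- **(b)** For some table family and polynomial $p$, every efficient decoder fails M1-MATCH with probability at least $1/p(n)$ for all large $n$.
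- **(c)** There is an $\eta$-hard family in which the English sentence consists of independent uniform choices from a fixed sequence of disjoint word lists.
- **(d)** There is an $\eta$-hard family in which every English word has one French translation and every French word has at most two English translations.

Each of (c) and (d) implies (b). We next show that (b) implies (a), using the hashing method of Impagliazzo and Luby (1989). We then derive (c) and (d) from (a) by separate reductions.

Suppose (a) is false, and fix a table family and a polynomial $p$. Put $p'=4p$. There is a log-space sampler $r\mapsto(e(r),f(r))$, with $r\in\{0,1\}^K$, that is within $1/p'$ of the model. It cuts off the source at a polynomial length and rounds each choice to $O(\log n)$ bits. Whenever it needs an English word, it reruns the source on the same coins. We pad $K$ so that $K+1$ is a power of two. Define

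$$\Phi(r,A,i)=\bigl(f(r),\ A,\ i,\ \text{the first }i\text{ bits of }Ar\bigr),$$

where $A$ is a $(K+1)\times K$ binary matrix and $1\le i\le K+1$. This function and its polynomial direct products are log-space. By Fact 2, some efficient inverter fails on $\Phi$ with probability at most $1/(4p'^2(K+1))$ for infinitely many $n$. Fix such an $n$.

Let $R_f=\{r:f(r)=f\}$ and $i(f)=\lceil\log_2|R_f|\rceil+1$. Let $R_f^*$ consist of the $\lceil|R_f|/p'\rceil$ members of $R_f$ whose English sentences score highest. By Markov's inequality, outside a set of $f$ of probability $1/p'$, the inverter fails with probability at most $1/(4p')$ given $f$ and $i=i(f)$.

Fix such an $f$, and take $i=i(f)$. With probability at least $1/(2p')$, the true $r$ lies in $R_f^*$ and shares its hash value with no other member of $R_f$. So with probability at least $1/(4p')$, this happens and the inverter returns $r$. Given $A$, each unshared hash value has probability $1/|R_f|$. A uniform $i$-bit string takes that value with probability at least $1/(4|R_f|)$. Thus, on a uniform matrix and a uniform hash value, the inverter returns a member of $R_f^*$ with probability at least $1/(16p')$.

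Our decoder makes $16p'n$ such trials for every $i$ and keeps the best-scoring sentence. Fewer than $|R_f|/p'$ members of $R_f$ score strictly above the worst member of $R_f^*$. Adding the sampling error and the exceptional $f$, the decoder fails with probability at most $3/p'+\exp(-n)$. This is below $1/p$ for infinitely many $n$, so (b) is false.

Both reductions use a length table that always chooses one fixed $m$. They also use the fact that a high-scoring decoding must have nearly the right word frequencies.

**Lemma 3.** Let $p$ be a polynomial and $\kappa=1/p(n)\le 1$. For a sufficiently large polynomial $m$, the following holds for every $e$ such that $P(e)\ge\exp(-p(n))$ and all nonzero entries of $q_e$ are at least $\kappa$. Except with negligible probability over $f$, every $e'$ satisfying (1) has $\|q_{e'}-q_e\|_\infty<\kappa$.

**Proof.** Choose $m$ with $m\kappa^4\ge8n$ and $m\kappa^2>p(n)+m^{1-\eta}$. Let $\hat q$ be the word frequencies in $f$. By Hoeffding's inequality, $\|\hat q-q_e\|_\infty\le\kappa^2/4$ except with probability $(2/\kappa)\exp(-n)$. In that event,

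$$\mathrm{KL}(\hat q\,\|\,q_e)\le\sum_{w:\,q_e(w)>0}\frac{(\hat q(w)-q_e(w))^2}{q_e(w)}\le\frac{\kappa^2}{16}.$$

If $\|q_{e'}-q_e\|_\infty\ge\kappa$, Pinsker's inequality gives $\mathrm{KL}(\hat q\,\|\,q_{e'})\ge2(3\kappa/4)^2=9\kappa^2/8$. Hence $P(f|e')\le\exp(-m\kappa^2)P(f|e)$. The ratio of scores is then at most $\exp(p(n)-m\kappa^2)$, which contradicts (1). ∎

From now on assume (a). Let $\Sigma$ be the sum function from the proof of Corollary 1 that can be inverted with probability at most $1/8$ plus a negligible amount. Add a filler coordinate so that the entries of every vector total the same $W\ge1$, and delete coordinates that are always zero. Neither change affects inversion. Let $\Sigma$ have $k$ lists and $d$ coordinates.

### 4.1 Reduction 1 (from Sums to Word Choice)

Take $2n$ copies of $\Sigma$ on disjoint coordinates. This is a one-way sum function with $l=2nk$ lists. We create a French word for each coordinate and an English word for each list entry.

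The source moves from the boundary to a uniform word of the first list, from there to a uniform word of the second, and so on, and finally back to the boundary. If the English word $u$ stands for the vector $a$, we set

$$s(j|u)=a_j/W.$$

Sentences of nonzero probability correspond exactly to inputs of the sum function. If $e$ has sum $y$, then $q_e=y/(lW)$. So nonzero frequencies are at least $1/(lW)$, and different sums give frequencies at least that far apart. Also, $\log(1/P(e))$ is polynomial. We choose $m$ by Lemma 3, with $\kappa\le1/(lW)$.

To invert the sum function at $y$, draw $m$ French words from $y/(lW)$ and call the decoder. This sentence has exactly the model's distribution. Except with negligible probability, any answer satisfying (1) has sum $y$. The decoder therefore succeeds with negligible probability, which proves (c).

If we give up independence of the words, we can make the English and French lengths equal. Take $m$ to be a multiple of $l$, and replace each English word by a forced run of $m/l$ synonyms. No score changes.

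### 4.2 Reduction 2 (from Sums to Word Order)

With a deterministic dictionary, we can spell out a vector as a phrase. But the French words would then reveal which phrase was used. We hide it among randomly chosen extra words.

First we build one *block* from $\Sigma$. Its English vocabulary contains:

- A start word.
- For each list entry $a$, a *phrase* of $W$ new words, of which $a_j$ have *color* $j$.
- For each phrase word, a *twin* of the same color.
- *Hub* words $h_1,\dots,h_d$.

A phrase word and its twin share one French translation. Every other word has a French translation of its own.

The source emits the start word, then a uniform phrase from each list in order, then $h_1$. From $h_j$ it moves with probability $\theta$ to the next hub, or leaves the block if $j=d$. Otherwise it emits a uniform twin of color $j$ and returns to $h_j$. This is a bigram source.

The *bag* of a sentence is the multiset of its words' French translations. Consider the task of finding, from a random block's bag, any block of nonzero probability with that bag.

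Suppose a block has sum $y$ and contains $Z_j$ twins of color $j$. Its bag has $Z_j+1$ copies of the translation of $h_j$ and $y_j+Z_j$ words of color $j$. So the bag determines $y$, and every solution to the task gives a preimage of $y$.

Conversely, we can simulate the bag from $y$ alone. Draw the geometric variables $Z_j$, include the start and hub words, and add $y_j+Z_j$ independent uniform French words of each color $j$. Every solution for this bag also gives a preimage of $y$.

To bound the simulation error, consider a color with $c$ French words. Compare one fixed word plus $Z$ uniform words with $Z+1$ uniform words. The likelihood ratio of the two multisets is $ct/(Z+1)$, where $t$ is the count of the fixed word. Under the second distribution this ratio has mean 1 and variance $(c-1)/(Z+1)$. So the distance is at most $\frac12\sqrt{c/(Z+1)}$.

Let $C$ be the total number of phrase words, and set

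$$Z_0=64(kW)^2C,\qquad \theta=\frac1{16dZ_0}.$$

All $Z_j$ are at least $Z_0$ except with probability $1/16$. In that case, replacing the $kW$ phrase tokens by uniform words, one at a time, costs at most $1/16$ in total. The simulation error is therefore at most $1/8$. An efficient algorithm solves the task with probability at most $1/4$ plus a negligible amount.

Our source emits $2n$ blocks in succession, over disjoint vocabularies. By Fact 2, an efficient algorithm has negligible probability of finding a sentence of nonzero probability with a given random bag.

It remains to pass to Model 1. Except with negligible probability, every $Z_j$ is at most $n/\theta$. Then $l$ and $\log(1/P(e))$ are polynomially bounded, and the nonzero entries of $q_e$ are at least $1/l$. Let $e'$ have nonzero probability and a different bag from $e$.

- If $e'$ has length $l$, some frequency differs by at least $1/l$.
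- If not, the frequency of the first start word, which occurs exactly once, differs by at least $1/(l(l+1))$.

Choose $m$ by Lemma 3, with $\kappa$ below these bounds. Given a bag, draw $m$ words from it with replacement and call the decoder. Except with negligible probability, any answer satisfying (1) has the given bag. This proves (d) and completes the proof of the Theorem. ∎

The same construction applies to pure word ordering, the bag generation task of Brown et al. (1990).

**Corollary 2.** If log-space one-way functions exist, there are polynomial-size trigram sources, of polynomial expected sentence length, with the following property. Given the words of a random sentence in shuffled order, every efficient algorithm has negligible probability of finding any ordering of nonzero probability.

**Proof.** Identify each twin with its phrase word. A colored word was a twin exactly when it follows a hub. So the last two words determine the old bigram state, and orderings of nonzero probability correspond to solutions of the bag task above. ∎

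### 4.3 From Scores to Wrong Words

A decoding with a low score might still be a good translation. We show that the hardness can also destroy the output. The *accuracy* of $e'$ is the fraction of positions of the true sentence $e$ at which $e'$ agrees with it.

**Corollary 3.** Suppose log-space one-way functions exist, and fix $0<\eta<1$. There is a table family on which an unbounded decoder has expected accuracy at least $1-\eta$, while every efficient decoder has expected accuracy at most $\eta$, for all large $n$.

**Proof.** Haitner et al. (2013) show that a one-way function in $\mathrm{NC}^1$ yields a pseudorandom generator in $\mathrm{NC}^0$. With Fact 1 and independent repetition, we obtain a log-space generator that lengthens its seed by at least $n$ bits.

Choose a constant $r$ with $2^{-r}\le\eta/4$. Let $g_0$ take bits $\beta_1,\dots,\beta_r$ and further coins. For each $i$, it outputs a fresh generator output if $\beta_i=0$, and a uniform string of the same length otherwise. An unbounded observer recovers $\beta$ except with probability $r2^{-n}$. An efficient observer guesses it with probability at most $2^{-r}$ plus a negligible amount.

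Apply Fact 1 and Lemmas 1 and 2 with total error $\eta/4$. By (E2) and (E3), the same two claims hold, up to $\eta/4$, for an observer of the sum. Let $\tau_i$ be the $x$-bit of the first voter in the copy representing $\beta_i$. Since $\tau_i\oplus\beta_i$ is efficiently computable from the sum, the claims also hold for $\tau=(\tau_1,\dots,\tau_r)$.

Merge the $r$ holders of these bits into one party, whose list still has polynomial length, and place it last. Add a filler coordinate and build tables as in Reduction 1, using a single copy. After the last word, let the source emit a forced run of new words $(\tau,1),\dots,(\tau,R)$, all translating to one new French word. Take $R$ large enough that the run is at least a $1-\eta/4$ fraction of the sentence.

For a large polynomial $m$, rounding the French frequencies recovers the sum except with negligible probability. An unbounded decoder then has expected accuracy at least $(1-\eta/4)^2-o(1)\ge1-\eta$.

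On the other hand, $f$ can be sampled efficiently from the sum, and a decoder's word at a random position of the run gives a guess for $\tau$. So an efficient decoder has expected accuracy at most $\eta/4+2^{-r}+\eta/4+o(1)\le\eta$. ∎

## 5. Discussion

Under the assumption of the Theorem, both of the factors that Knight (1999) identified survive on typical sentences. Word choice is hard when positions are fixed and choices are independent. Word order is hard for a trigram source when all the words are given. The assumption cannot be weakened: any proof that M1-MATCH is hard would also establish log-space one-way functions.

Earlier hardness results for the IBM models concern the worst case. Udupa and Maji (2006) treat alignment, expectation, and decoding problems for the fertility models. Fleming et al. (2015) show that it is hard to approximate the structure of an optimal solution. In cryptography, Impagliazzo and Naor (1996) build on the assumed hardness of subset sum with random weights. If its vectors are read as integers in a large base, Corollary 1 shows that the multiple-choice version, with designed weights, is one-way whenever any log-space function is. Ren and Santhanam (2021) characterize such functions, in the uniform setting, through a form of Kolmogorov complexity.

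Our technical debts are to randomized encoding. Lemma 2 is a version of the theorem of Bitansky et al. (2025) with an explicit bound on randomness. The circuit of discrepancies in Lemma 1 is related to the local encoding of linear maps by Applebaum et al. (2009), who obtain constant input locality from coding assumptions.

Two cases remain open. The first is heavy smoothing. Our sources contain zeros, and the proofs do not cover a source that backs off to a unigram distribution at a constant rate.

The second is a bigram source with a one-to-one dictionary, the setting of Knight's Hamilton circuit reduction. Here there is a partial positive result when the bag is known. Let $B$ be the restriction of $b$ to the reachable non-boundary words. Then one can sample an ordering of a random bag, with average distance at most $\delta$ from the posterior, in time polynomial in the input size, $1/\delta$, and $1/\det(I-B)$.

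To see this, take a bag with count vector $N$, and form the matrix of bigram probabilities between its tokens and the boundary. Let $\mathrm{per}(N)$ be the total weight of all permutations, and $\mathrm{ham}(N)$ the weight of those that form a single cycle. The bag has probability $\mathrm{ham}(N)/N!$, where $N!=\prod_wN_w!$. Split each permutation into the cycle through the boundary and the rest. Summed over bags, the first part contributes 1, and the second contributes $1/\det(I-B)$ by MacMahon's master theorem. Hence

$$\mathbb E\left[\frac{\mathrm{per}(N)}{\mathrm{ham}(N)}\right]\le\sum_N\frac{\mathrm{per}(N)}{N!}=\frac1{\det(I-B)}.$$

Jerrum et al. (2004) sample permutations almost exactly in proportion to nonnegative matrix weights, in polynomial time. We repeat their sampler until it returns a single cycle, and Markov's inequality bounds the number of trials for all but a $\delta/2$ fraction of bags. So a bigram source whose typical bags are hard to order, if one exists, must have a superpolynomial value of $1/\det(I-B)$.

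## References

- Benny Applebaum, Yuval Ishai, and Eyal Kushilevitz. 2006. Cryptography in NC⁰. *SIAM Journal on Computing*, 36(4).
- Benny Applebaum, Yuval Ishai, and Eyal Kushilevitz. 2009. Cryptography with constant input locality. *Journal of Cryptology*, 22(4).
- Nir Bitansky, Saroja Erabelli, Rachit Garg, and Yuval Ishai. 2025. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint Archive, Paper 2025/1442.
- Peter Brown, John Cocke, Stephen Della Pietra, Vincent Della Pietra, Frederick Jelinek, John Lafferty, Robert Mercer, and Paul Roossin. 1990. A statistical approach to machine translation. *Computational Linguistics*, 16(2).
- Peter Brown, Stephen Della Pietra, Vincent Della Pietra, and Robert Mercer. 1993. The mathematics of statistical machine translation: Parameter estimation. *Computational Linguistics*, 19(2).
- Ran Canetti, Shai Halevi, and Michael Steiner. 2005. Hardness amplification of weakly verifiable puzzles. In *Proc. TCC*.
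- Uriel Feige, Joe Kilian, and Moni Naor. 1994. A minimal model for secure computation. In *Proc. STOC*.
- Noah Fleming, Antonina Kolokolova, and Renesa Nizamee. 2015. Complexity of alignment and decoding problems: Restrictions and approximations. *Machine Translation*, 29.
- Iftach Haitner, Omer Reingold, and Salil Vadhan. 2013. Efficiency improvements in constructing pseudorandom generators from one-way functions. *SIAM Journal on Computing*, 42(3).
- Shai Halevi, Yuval Ishai, Eyal Kushilevitz, and Tal Rabin. 2023. Additive randomized encodings and their applications. In *Proc. CRYPTO*.
- Danny Harnik, Yuval Ishai, Eyal Kushilevitz, and Jesper Buus Nielsen. 2008. OT-combiners via secure computation. In *Proc. TCC*.
- Russell Impagliazzo and Michael Luby. 1989. One-way functions are essential for complexity based cryptography. In *Proc. FOCS*.
- Russell Impagliazzo and Moni Naor. 1996. Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 9(4).
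- Mark Jerrum, Alistair Sinclair, and Eric Vigoda. 2004. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51(4).
- Kevin Knight. 1999. Decoding complexity in word-replacement translation models. *Computational Linguistics*, 25(4).
- Hanlin Ren and Rahul Santhanam. 2021. Hardness of KT characterizes parallel cryptography. In *Proc. CCC*.
- Raghavendra Udupa and Hemanta Maji. 2006. Computational complexity of statistical machine translation. In *Proc. EACL*.
- Andrew Yao. 1982. Theory and applications of trapdoor functions. In *Proc. FOCS*.
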